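# Simple Standard Errors Work When the True Ones Do: At 95%, but Not at 90%

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals based on the connected components (CC) variance estimator of Klosin and Roth (2026), which extends Neyman's estimator to general assignment schemes. Existing guarantees require both a normal approximation and a restriction on fourth-order assignment probabilities. We ask whether the second requirement is needed: if the interval built from the true variance is asymptotically valid for a design, must the CC interval be valid too? For root-$n$ designs with overlap and bounded components, the answer is yes if and only if the critical value is at least $\sqrt3$, a confidence level of about 91.7%. The positive result follows from a finite-sample inequality that bounds the variance of the CC estimator by the undercoverage of the infeasible interval. Below the threshold, the infeasible interval can be valid while the CC interval has coverage arbitrarily close to zero. We also show that, under overlap, a central limit theorem for the design implies consistency of the CC estimator whenever every component is a vanishing share of the population. In two-arm experiments with equal treatment probabilities, the 95% CC interval is valid exactly when the infeasible one is.

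## 1 Introduction

Researchers who know how treatment was assigned usually report an estimate plus or minus 1.96 standard errors. A design-based justification for this interval has three steps. First, the interval must be valid when the true variance is used; we call this infeasible interval the *oracle interval*. Second, since the true variance cannot be estimated, one needs an estimator whose expectation is at least as large. Third, that estimator must be close to its expectation with high probability.

Klosin and Roth (2026, henceforth KR) give a simple solution to the second step. They link two potential outcomes if no assignment reveals both, and build a variance estimator from the connected components of the resulting graph. This CC estimator uses only pairwise assignment probabilities. It is never biased downward, and it is unbiased under the sharp null of no treatment effects.

The third step is harder to verify. The CC estimator is a sum over pairs, so its variance depends on the probabilities that four potential outcomes are observed together. KR's consistency result therefore restricts a sum over all quadruples (their Assumption 2(iv)), which they regard as perhaps their most substantive condition. They also remark that central limit theorems typically need stronger assumptions than variance consistency does.

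This suggests a question: does the first step already imply the third? That is, if the oracle interval is valid for a design, is the CC interval automatically valid as well? The oracle interval concerns one tail probability of statistics that are linear in the assignment indicators, whereas the CC estimator is quadratic in them, so no implication is apparent. We show that the answer depends on the confidence level.

In Section 3, we bound the variance of the CC estimator by the worst-case undercoverage of the oracle interval at a single critical value $z\ge\sqrt3$ (Proposition 3.1). The bound holds in finite samples and assumes nothing else about third- or fourth-order probabilities. It yields consistency of the CC estimator, including for designs with slower than root-$n$ rates (Proposition 3.2). If the design satisfies a central limit theorem, consistency holds even with very large components.

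In Section 4, we show that the threshold is sharp. For $z\ge\sqrt3$, validity passes from the oracle interval to the CC interval. For every $z<\sqrt3$, there is a perturbed matched-pairs design in which the oracle interval is valid but the CC interval covers with arbitrarily small probability (Proposition 4.1). Thus the implication holds for 95% intervals and fails for 90% intervals. We also prove a converse for two-arm experiments with equal treatment probabilities (Proposition 4.2). Section 5 treats other variance estimators and regression.

The main idea is to evaluate the oracle interval at Gaussian outcome vectors. The estimation error is then a scale mixture of normals whose random variance is a quadratic form in the assignment indicators. By choosing the covariance of the outcomes, we can make this variance a small perturbation of one in the direction of any given quadratic form. The tail probability $P(|N(0,S)|>z)$ is strictly convex in $S$ near $S=1$ when $z^2>3$. Any fluctuation in the quadratic form therefore makes the oracle interval undercover.

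**Related Literature.** The closest work is KR. Consistency of Horvitz–Thompson variance estimators is usually derived from conditions on fourth-order assignment probabilities (Breidt and Opsomer, 2000; Chang, 2025; KR) or from local dependence (Aronow and Samii, 2017). Harshaw, Middleton and Sävje (2026) and Park and Wager (2026) construct other conservative estimators. For finely stratified experiments, Bai et al. (2026) relate the validity of Wald intervals to upward bias of the variance estimator. Chen (2026) shows that pairwise probabilities do not determine whether a central limit theorem holds. To our knowledge, none of this work derives variance consistency from the validity of the oracle interval.

Our proofs draw on the theory of random projections. That projections look like normal scale mixtures goes back to Sudakov (1978) and Diaconis and Freedman (1984). Bobkov, Chistyakov and Götze (2020) obtain normal approximations from variance bounds on quadratic forms, which is the opposite direction to ours. Dümbgen and Zerial (2011) show that normality of typical projections forces the norm to concentrate, and the last step in our proof of Proposition 3.2 is their Laplace-transform argument. Yaskov (2015) deduces concentration of quadratic forms from the Marchenko–Pastur law, also through a gap in Jensen's inequality. Finally, the constant $\sqrt3$ appears in Bakirov and Székely's (2006) theorem on the $t$-test for independent normal observations with unequal variances, which Ibragimov and Müller (2010) apply to clustered data. That theorem concerns small samples of independent observations, whereas ours concern large designs with general dependence.

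## 2 Set-up

We adopt KR's framework. There are $K$ items with fixed attributes $Y=(Y_1,\dots,Y_K)'$; in causal applications, an item is a signed potential outcome. Item $k$ is observed when $W_k=1$, and the probabilities $\pi_k=E[W_k]$ and $\pi_{kk'}=E[W_kW_{k'}]$ are known. We estimate $\tau=K^{-1}\sum_kY_k$ by $\hat\tau=K^{-1}\sum_kU_k$, where $U_k=W_kY_k/\pi_k$. Let $X_k=W_k/\pi_k-1$, and let $V=(v_{kk'})$ be the covariance matrix of $X$. Then

$$\hat\tau-\tau=X'Y/K,\qquad \operatorname{Var}(\hat\tau)=Y'VY/K^2 .$$

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Put $\lambda=\|V\|$ and, following KR, $s_K=\lambda/K$.

**The CC estimator.** The joint unobservability graph links $k$ and $k'$ when $\pi_{kk'}=0$. Let $\mathcal K_1,\dots,\mathcal K_C$ be its connected components, with $C\ge2$, sizes $n_c$, and $\bar n=\max_cn_c$. Let $T_{kk'}$ equal $1$ within components and $-1/(C-1)$ across them. The CC estimator is

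$$\widehat V_{\rm CC}=\frac1{K^2}\sum_{k,k':\,\pi_{kk'}>0}(v_{kk'}+T_{kk'})\frac{W_kW_{k'}}{\pi_{kk'}}Y_kY_{k'} .$$

KR's Proposition 3.1 shows that $E[\widehat V_{\rm CC}]=\operatorname{Var}(\hat\tau)+Y'TY/K^2$, where $Y'TY$ is $C$ times the variance (with denominator $C-1$) of the component sums of $Y$. In particular, for every vector $x$,

$$0\le x'Tx\le2\sum_c\Big(\sum_{k\in\mathcal K_c}x_k\Big)^2. \tag{1}$$

Since $\pi_{kk'}=\pi_k\pi_{k'}(1+v_{kk'})$, and $U_kU_{k'}=0$ whenever $\pi_{kk'}=0$, we can also write

$$K^2\widehat V_{\rm CC}=U'(T+F)U, \tag{2}$$

where $F_{kk'}=\frac{C}{C-1}\frac{v_{kk'}}{1+v_{kk'}}$ across components and $F_{kk'}=0$ within them.

**Assumption 1 (Overlap).** For a constant $\eta\in(0,1/2]$ that does not depend on $K$:

(i) $\eta\le\pi_k\le1-\eta$ for all $k$.

(ii) $\pi_{kk'}\ge\eta$ whenever $k$ and $k'$ lie in different components.

Pairs within a component are unrestricted. The formulas above and the results of Section 3 remain true if some components are merged, so part (ii) can be enforced by merging, provided at least two components remain.

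**Validity.** Fix a critical value $z>0$ and let $\alpha=2\Phi(-z)$. Consider the interval $\hat\tau\pm z\widetilde V^{1/2}$, where $\widetilde V$ is $\operatorname{Var}(\hat\tau)$ for the oracle interval and $\max(\widehat V_{\rm CC},0)$ for the CC interval. It is *valid along a sequence* of populations if, for every $\epsilon>0$,

$$\limsup_{K\to\infty}P\big(|\hat\tau-\tau|>(1+\epsilon)z\widetilde V^{1/2}\big)\le\alpha .$$

The factor $1+\epsilon$ matters only if the $t$-statistic has limiting mass exactly at $\pm z$. The interval is *valid for the design* if it is valid along every sequence of outcomes with $K^{-1}\sum_kY_k^4=O(1)$ and $\liminf K\operatorname{Var}(\hat\tau)>0$.

We will need the oracle interval to perform well only on the *regular* outcomes

$$\mathcal Y_K=\Big\{Y:\ K^{-1}\textstyle\sum_kY_k^4\le7,\ \ K\operatorname{Var}(\hat\tau)\ge\eta/2\Big\}.$$

This set is nonempty, as averaging over vectors of signs shows. Define the *oracle undercoverage*

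$$\Delta_K(z)=\inf\Big\{\epsilon>0:\ P\big(|\hat\tau-\tau|>(1+\epsilon)z\operatorname{Var}(\hat\tau)^{1/2}\big)\le\alpha+\epsilon\ \text{ for all }Y\in\mathcal Y_K\Big\}.$$

Then $\Delta_K(z)\to0$ exactly when the oracle interval is valid along every regular sequence. This is a property of the design and does not involve the actual outcomes. It concerns one confidence level and does not penalize overcoverage.

**Example 1 (Two arms with equal probabilities).** There are $N$ units with treatments $Z_i\in\{-1,1\}$ and $E[Z_i]=0$. The correlation matrix $R=(\rho_{ij})$ of $Z$ satisfies $|\rho_{ij}|\le1-4\eta$ for $i\ne j$. The $K=2N$ items are $2Y_i(1)$ and $-2Y_i(0)$. Each unit is a component, Assumption 1 holds, and $\lambda=2\|R\|$. Moreover, $\hat\tau-\tau=Z'\mu/N$, where $\mu_i=Y_i(1)+Y_i(0)$.

**Example 2 (Imperfect matched pairs).** In Example 1, arrange the units in pairs. Fix $p\in(0,1/2)$, and draw a common shock $\xi$ with mean zero and finite support in $(-1,1)$. Given $\xi$, the pairs are independent. The two members of a pair receive the same treatment with probability $p(1+\xi)$ and opposite treatments otherwise, and a fair coin determines the first member's treatment.

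**Example 3 (Interference).** Units in a network with bounded degrees and no isolated nodes are treated independently with a fixed probability. As in KR's Example 4, we contrast being treated and having a treated neighbor with having neither. KR show that the components are those of the network. Assumption 1 holds and $\lambda=O(1)$.

## 3 Oracle coverage and the precision of the CC estimator

### 3.1 A finite-sample bound

Our first result shows that the CC estimator can be noisy only if the oracle interval undercovers for some outcomes.

**Proposition 3.1.** *Suppose Assumption 1 holds and $z\ge\sqrt3$. Let $r=1$ if $z>\sqrt3$ and $r=1/2$ if $z=\sqrt3$. There is a constant $\kappa$, depending only on $z$ and $\eta$, such that for every $Y$,*

$$\operatorname{Var}(\widehat V_{\rm CC})\le\kappa\,\max_kY_k^4\,\Big(s_K+\frac{\bar n}K\Big)^2\big(\Delta_K(z)+s_K\big)^{r}.$$

Suppose, for instance, that outcomes are bounded, $\bar n=O(\lambda)$, and $\operatorname{Var}(\hat\tau)$ is of order $s_K$. Then the relative variance of the CC estimator is at most a constant times $\Delta_K(1.96)+s_K$. The exponent $r$ cannot be increased (Remark 3).

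To see where $\sqrt3$ comes from, let $h(S)=2\Phi(-z/\sqrt S)$ be the probability that a $N(0,S)$ variable exceeds $z$ in absolute value. Then $h(1)=\alpha$, $h'>0$, and

$$h''(S)=h'(S)\,\frac{z^2-3S}{2S^2}. \tag{3}$$

If $Y\sim N(0,\Sigma)$, the average non-coverage of the oracle interval is at least $E[h(S)]$, up to a small error, where $S=X'\Sigma X/\operatorname{tr}(\Sigma V)$ has mean one. The function $h$ is not globally convex. But $X$ is bounded, so taking $\Sigma$ close to the identity confines $S$ to a neighborhood of one, apart from a negligible term. On that neighborhood, $h$ is convex if $z^2>3$.

### 3.2 Consistency

We next allow unbounded outcomes and larger components.

**Proposition 3.2.** *Suppose Assumption 1 holds, $s_K\to0$, and one of the following conditions is satisfied.*

*(i) (Validity at one level) $\Delta_K(z)\to0$ for some $z\ge\sqrt3$, and*

$$\lim_{L\to\infty}\limsup_{K\to\infty}\frac1K\sum_cn_c1\{n_c>L\lambda\}=0 .$$

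*(ii) (Central limit theorem) $(\hat\tau-\tau)/\operatorname{Var}(\hat\tau)^{1/2}\to_dN(0,1)$ along every regular sequence, and $\bar n=o(K)$.*

*Then, along every sequence with $K^{-1}\sum_kY_k^4=O(1)$,*

$$E\big|\widehat V_{\rm CC}-E[\widehat V_{\rm CC}]\big|=o\big(s_K+E[\widehat V_{\rm CC}]\big).$$

*If also $\liminf\operatorname{Var}(\hat\tau)/s_K>0$, then $\widehat V_{\rm CC}/E[\widehat V_{\rm CC}]\to_p1$. In that case, the CC interval is valid along the sequence at every critical value at which the oracle interval is.*

The moment condition and the lower bound on $\operatorname{Var}(\hat\tau)/s_K$ are also imposed in KR's Proposition 5.1. We add overlap and a condition on component sizes, and we drop their restrictions on quadruples and on cross-component heterogeneity. Under part (ii), anyone who proves a central limit theorem for a new design obtains consistent CC standard errors without further work.

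**Example 3 (revisited).** Suppose all network components have $n$ units. For large $n$, KR's sum contains on the order of $Kn^2$ terms that are bounded away from zero, namely those indexed by $(k,k'),(k,\ell')$ with three distant items in one component. The left side of their Assumption 2(iv) is therefore at least of order $(n^2/K^3)^{3/4}$, and it must be $o(K^{-2})$. Their assumption thus requires $n=o(K^{1/6})$. The central limit theorem for dependency graphs (e.g., Ross, 2011) applies for any $n$, so Proposition 3.2 covers all $n=o(K)$.

**Remark 1 (Fewer outcomes suffice).** If $\lambda=O(1)$, the conditions on the oracle need only be checked for bounded outcomes with $\liminf K\operatorname{Var}(\hat\tau)>0$. Indeed, deleting the entries of a regular $Y$ that exceed $L$ in magnitude changes $X'Y$ by a term with variance at most $7\lambda K/L^2$.

For general $\lambda$, Propositions 3.1 and 3.2(i) remain true if $\mathcal Y_K$ is reduced by the Lindeberg-type requirement $\max_k\operatorname{Corr}(W_k,\hat\tau)^2\le12s_K\log K/\eta$. Their proofs use only Gaussian outcomes $y$ with covariance at most $\frac32I$. For these, $(Vy)_k^2\le6\lambda v_{kk}\log K$ for all $k$ with probability at least $1-2/K$, which gives the requirement whenever $y$ is regular.

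**Remark 2 (Pairwise overlap is needed).** In Example 2, take $\xi=0$ and $p=N^{-2}$. The central limit theorem holds and the components are still the units, but Assumption 1(ii) fails. Under the sharp null with $\mu=(1,-1)$ in each pair, $\widehat V_{\rm CC}/\operatorname{Var}(\hat\tau)\to_p3/4$ (Appendix A). Merging the two units of each pair restores consistency.

## 4 Comparison to the oracle interval

We now answer the opening question. Call a sequence of designs *standard* if Assumption 1 holds and both $\lambda$ and $\bar n$ are bounded.

### 4.1 The threshold

**Proposition 4.1.**

1. *Let $z\ge\sqrt3$. If the oracle interval is valid for a standard design, then so is the CC interval.*
2. *Let $0<z<\sqrt3$ and $\theta\in(0,1/2]$. There is a standard design for which the oracle interval is valid, but the limiting coverage of the CC interval is at most $\theta$ along a bounded sequence of outcomes that satisfies the sharp null and $\liminf K\operatorname{Var}(\hat\tau)>0$. This remains true if the CC interval is widened by any fixed factor.*

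Validity therefore transfers for all standard designs if and only if $\alpha\le2\Phi(-\sqrt3)\approx0.0833$.

**Example 2 (revisited).** Part 2 uses imperfect matched pairs. Appendix A shows that, along any sequence with bounded fourth moments and $\liminf K\operatorname{Var}(\hat\tau)>0$,

$$P\big(|\hat\tau-\tau|>z\operatorname{Var}(\hat\tau)^{1/2}\big)=E[h(1+w\xi)]+o(1) \tag{4}$$

for some $w\in[-1,1]$ that depends on the outcomes. Under the sharp null with $\mu_i=1$ for all $i$, it also shows that

$$\widehat V_{\rm CC}/\operatorname{Var}(\hat\tau)=1-\beta\xi+o_p(1),\qquad\beta=\frac{(1-2p)^2}{4p(1-p)} . \tag{5}$$

When $z<\sqrt3$, the function $h$ is concave near one, so a small shock cannot lower the coverage of the oracle interval. The same shock moves the CC estimator by a factor $\beta$, which is large when $p$ is small. For a 90% interval, the proof with $\theta=1/2$ gives $p\approx0.023$ and $\xi\approx\pm0.098$. In that design the oracle interval is valid, and the CC interval covers at most half of the time.

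**Remark 3 (Sharpness of Proposition 3.1).** Take $p=1/4$ and $\xi=\pm b$. By (3) and (4), $\limsup\Delta_K(z)=O(b^{2/r})$ as $b\to0$. By (5), $\liminf\operatorname{Var}(\widehat V_{\rm CC})/s_K^2$ is at least a constant times $b^2$. Hence the exponent $r$ is optimal in both cases.

The constant $\kappa$ can be large. In the numerical example above, the 95% oracle interval undercovers, as it must, but only by about 0.02 percentage points. Nearly nominal oracle coverage is therefore a much weaker assurance than asymptotic validity.

### 4.2 A converse

In Example 1, validity of the oracle interval is also necessary.

**Proposition 4.2.** *In Example 1, suppose $\|R\|=O(1)$ and $z>\sqrt3$. The following are equivalent.*

*(a) The oracle interval is valid for the design.*

*(b) The CC interval is valid for the design.*

*(c) The CC interval is valid for the design when outcomes are restricted to satisfy the sharp null.*

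In these experiments, controlling size under the sharp null for all baseline outcomes guarantees coverage under arbitrary treatment effect heterogeneity.

The converse does not extend to merged components. If the units of each pair in Example 2 are merged, the estimator coincides with the one for the conditional design given $\xi$. Proposition 3.2(ii) applies conditionally, so that interval is valid even when the oracle interval is not.

## 5 Extensions

**Connected graphs.** When $C=1$, the CC estimator is undefined. Our argument nevertheless applies to other quadratic-form estimators, including that of Aronow and Samii (2017). With $d_k$ the degree of $k$ in the joint unobservability graph, their estimator is

$$\widehat V_{\rm AS}=\frac1{K^2}\Big(\sum_{k,k':\,\pi_{kk'}>0}\frac{v_{kk'}}{1+v_{kk'}}U_kU_{k'}+\sum_k\pi_kd_kU_k^2\Big).$$

If all pairs are observable, this is the classical Horvitz–Thompson variance estimator.

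**Proposition 5.1.** *Suppose Assumption 1(i) holds, $s_K\to0$, $\Delta_K(z)\to0$ for some $z\ge\sqrt3$, and $K^{-1}\sum_kY_k^4=O(1)$. If $\widehat V=U'AU/K^2$ for nonrandom symmetric matrices with $\|A\|=O(\lambda)$, then $E|\widehat V-E[\widehat V]|=o(s_K)$. This applies to $\widehat V_{\rm AS}$ whenever every nonzero $\pi_{kk'}$ is at least $\eta$.*

**Regression.** KR's Lemma 6.1 establishes consistency of the CC sandwich estimator for least squares. Its proof uses the condition on quadruples only to show that certain CC covariance matrices are within $o_p(s_K)$ of their means. Under the lemma's other conditions, these matrices have means of order $s_K$ and are built from attributes with bounded fourth moments. By polarization, the hypotheses of Proposition 3.2 can therefore replace that condition.

## 6 Conclusion

This paper asks whether CC standard errors need a justification beyond the one needed for the true standard error. For standard designs they do not, provided the critical value is at least $\sqrt3$. At every smaller critical value, they do. A central limit theorem for the design suffices at all levels and allows much larger components.

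Several questions remain. First, we assume fixed overlap, which excludes designs with vanishing exposure probabilities. Second, our constants are not optimized, and sharp ones would be needed to turn Proposition 3.1 into a numerical diagnostic. Third, we prove the converse only for equal treatment probabilities, and we do not know its analog for unequal probabilities.

## Appendix A. Derivations for Examples 1 and 2

In Example 1, $\operatorname{Var}(\hat\tau)=\mu'R\mu/N^2$. Under the sharp null, the observed item of unit $i$ has $U_k=2Z_i\mu_i$, and the observed items of units $i\ne j$ have $v_{kk'}=\rho_{ij}Z_iZ_j$. Let $\beta_{ij}=\rho_{ij}^2/(1-\rho_{ij}^2)$. Equation (2) and the identity $(Z_iZ_j)^2=1$ give

$$\begin{aligned}N(N-1)\widehat V_{\rm CC}&=\|\mu\|^2+\sum_{i\ne j}\frac{\rho_{ij}\mu_i\mu_j}{1+\rho_{ij}Z_iZ_j}-\frac{(Z'\mu)^2}N\\&=\mu'R\mu-\sum_{i\ne j}\beta_{ij}(Z_iZ_j-\rho_{ij})\mu_i\mu_j-\frac{(Z'\mu)^2}N .\end{aligned}\tag{6}$$

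In Example 2, $\rho_{ij}$ equals $2p-1$ within pairs and zero across pairs. The design is therefore standard, with $\eta=p/2$. Let $a_\pm=\sum_{\rm pairs}(\mu_i\pm\mu_j)^2$ and $\sigma^2=\mu'R\mu=pa_++(1-p)a_-$. Given $\xi$, the statistic $Z'\mu$ is a sum of independent mean-zero terms with total variance

$$\sigma^2(1+w\xi),\qquad w=p(a_+-a_-)/\sigma^2\in[-1,1].$$

If $\sum_i\mu_i^4=O(N)$ and $\liminf\sigma^2/N>0$, Lyapunov's theorem applies conditionally on $\xi$ and gives (4).

For $\mu_i=1$, we have $\mu'R\mu=2pN$. Within a pair, $\beta_{ij}=\beta$ and $E[Z_iZ_j-\rho_{ij}\mid\xi]=2p\xi$. The last term in (6) is $O_p(1)$, so the law of large numbers gives (5).

In Remark 2, every pair receives opposite treatments with probability tending to one. The first line of (6) then equals $3N/2+O_p(1)$, while $\mu'R\mu/N\to2$.

## Appendix B. Proofs

Constants $\kappa$ may change from line to line. They depend only on $z$ and $\eta$ and, in asymptotic statements, on the constants in the assumed $O(\cdot)$ bounds. Assumption 1(i) implies

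$$|X_k|\le\frac1\eta,\qquad\eta\le v_{kk}\le\frac1\eta,\qquad\eta\le\lambda\le\frac K\eta,\qquad\sum_{k'}v_{kk'}^2\le\lambda v_{kk}\le\frac\lambda\eta. \tag{7}$$

Because $W_k$ is binary, $X_k^2=v_{kk}+(1/\pi_k-2)X_k$. Hence

$$\operatorname{Var}(\|X\|^2)\le\lambda K/\eta^2. \tag{8}$$

We write $h_z$ for $h$ when the critical value matters, and set $h_z(S)=0$ for $S\le0$. This function is smooth on $\mathbb R$ with bounded derivatives. With $x=z/\sqrt S$ and $\phi$ the normal density, $h_z'(S)=x^3\phi(x)/z^2$. Since $x\phi(x)$ and $x^3\phi(x)$ are both below $1/2$,

$$0\le h_z'\le\frac1{2z^2},\qquad h_{(1+\epsilon)z}\ge h_z-\epsilon\quad(\epsilon>0). \tag{9}$$

Finally, define

$$\omega_K=\sup\big\{\operatorname{Var}(X'AX/K):\ A\text{ symmetric},\ \|A\|\le1\big\}.$$

**Lemma B.1 (Gaussian outcomes).** *Suppose Assumption 1(i) holds. Let $\Sigma\succ0$ satisfy $\Sigma_{kk}\le3/2$ for all $k$ and $m:=\operatorname{tr}(\Sigma V)\ge\eta K$. Put $\delta=\lambda\|\Sigma\|/(\eta K)$ and $S=X'\Sigma X/m$, and let $y\sim N(0,\Sigma)$ be independent of $X$. Then*

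*(a) $\operatorname{Var}(y'Vy/m)\le2\delta$ and $P(y\notin\mathcal Y_K)\le\kappa\delta$;*

*(b) $E[h_z(S)]\le\alpha+2\Delta_K(z)+\kappa\delta$.*

*Proof.* Write $y=\Sigma^{1/2}g$ with $g$ standard normal, and let $G=\Sigma^{1/2}V\Sigma^{1/2}/m$. Then $G\succeq0$, $\operatorname{tr}G=1$ and $\|G\|\le\delta$.

(a) The variable $y'Vy/m=g'Gg$ has mean one and variance $2\operatorname{tr}G^2\le2\delta$. The variable $K^{-1}\sum_ky_k^4$ has mean at most $27/4<7$. By the Gaussian Poincaré inequality, its variance is at most

$$16\|\Sigma\|K^{-2}\sum_kE[y_k^6]\le\kappa\|\Sigma\|/K\le\kappa\delta .$$

Applying Chebyshev's inequality to both variables proves (a).

(b) Fix $\epsilon>\Delta_K(z)$, let $z_1=(1+\epsilon)z$, and condition on $X$. Let $u$ be the unit vector in the direction of $\Sigma^{1/2}X\neq0$. Write $g=\zeta u+g_\perp$, where $\zeta\sim N(0,1)$ is independent of $g_\perp\sim N(0,I-uu')$. Then $(X'y)^2=mS\zeta^2$. Using $2\zeta u'Gg_\perp\le\delta\zeta^2+(u'Gg_\perp)^2/\delta$, we obtain

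$$y'Vy/m\le2\delta\zeta^2+J,\qquad J=g_\perp'Gg_\perp+(u'Gg_\perp)^2/\delta .$$

The variable $J\ge0$ is independent of $\zeta$. Since $G^2\preceq\delta G$,

$$E[J\mid X]\le1-u'Gu+\|Gu\|^2/\delta\le1 .$$

The function $x\mapsto P(\zeta^2>x)$ is decreasing and convex on $[0,\infty)$. Jensen's inequality and (9) therefore give

$$\begin{aligned}P\big((X'y)^2>z_1^2\,y'Vy\mid X\big)&\ge P\big((S-2z_1^2\delta)\zeta^2>z_1^2J\mid X\big)\\&\ge h_{z_1}(S-2z_1^2\delta)\ \ge\ h_z(S)-\epsilon-\delta .\end{aligned}$$

The middle inequality is trivial when $S\le2z_1^2\delta$.

Now condition on $y$ instead. By the definition of $\Delta_K(z)$, the event on the left has unconditional probability at most $\alpha+\epsilon+P(y\notin\mathcal Y_K)$. Combine the two bounds, use (a), and let $\epsilon\downarrow\Delta_K(z)$. ∎

**Lemma B.2 (Concentration of quadratic forms).** *Under Assumption 1(i), if $z\ge\sqrt3$, then $\omega_K\le\kappa(\Delta_K(z)+s_K)^r$.*

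*Proof.* We first establish an inequality for $h$. If $z>\sqrt3$, then $h''(1)>0$ by (3). If $z=\sqrt3$, then $h''=h'f$ with $f(S)=\frac32(S^{-2}-S^{-1})$. Here $f(1)=0$ and $f''(1)=6$, so $h''(1)=0$ and

$$h^{(4)}(1)=h'(1)\,(f^3+3ff'+f'')(1)=6h'(1)>0 .$$

In either case, Taylor's theorem gives $c_0>0$ and $x_0\in(0,1]$, depending only on $z$, such that

$$h(1+x)+h(1-x)\ge2\alpha+2c_0|x|^{2/r}\qquad\text{for }|x|\le x_0 .$$

Also $|h'(1+x)+h'(1-x)-2h'(1)|\le\kappa x^2$. For all real $e$ and all $|x|\le x_0$, expanding in $e$ therefore yields

$$\begin{aligned}h(1+e+x)+h(1+e-x)&\ge2\alpha+2c_0|x|^{2/r}+2h'(1)e-\kappa|e|x^2-\kappa e^2\\&\ge2\alpha+c_0|x|^{2/r}+2h'(1)e-\kappa e^2 .\end{aligned}\tag{10}$$

The second line bounds $\kappa|e|x^2$ by $c_0x^4$ plus a multiple of $e^2$, and uses $x^4\le|x|^{2/r}$.

Now fix a symmetric $A$ with $\|A\|\le1$. Let $m=\operatorname{tr}V\in[\eta K,K/\eta]$, let $a=\operatorname{tr}(AV)/m\in[-1,1]$, and let $A_0=A-aI$. Then $\|A_0\|\le2$ and $\operatorname{tr}(A_0V)=0$. Put

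$$t=\min(1/4,\ x_0\eta^3/2),\qquad\Sigma_\pm=I\pm tA_0 .$$

Both matrices lie between $\frac12I$ and $\frac32I$ and have $\operatorname{tr}(\Sigma_\pm V)=m$. Lemma B.1 thus applies with $\delta\le\kappa s_K$ and

$$S_\pm=1+e\pm x,\qquad e=\|X\|^2/m-1,\qquad x=tX'A_0X/m .$$

By (7), $|x|\le2t/\eta^3\le x_0$ for every assignment. Moreover $E[e]=0$, and $E[e^2]\le\kappa s_K$ by (8). Taking expectations in (10) and applying Lemma B.1(b) to both matrices gives

$$E|x|^{2/r}\le\kappa(\Delta_K(z)+s_K).$$

Finally, $X'AX-E[X'AX]=m(x/t+ae)$. The result follows because $E[x^2]\le(E|x|^{2/r})^r$ and $s_K\le\kappa s_K^r$. ∎

**Lemma B.3.** *Under Assumption 1, $\|T\|\le2\bar n$ and $\|F\|\le\kappa\lambda$.*

*Proof.* The first bound follows from (1). For the second, write $v/(1+v)=v-v^2/(1+v)$. The cross-component part of $V$ is the difference between $V$ and its block diagonal. Both are positive semidefinite with norm at most $\lambda$, so the difference has norm at most $\lambda$. Across components, $1+v_{kk'}\ge\eta$. By (7), the remaining symmetric matrix has absolute row sums, and hence norm, at most $\lambda/\eta^2$. Finally, $C/(C-1)\le2$. ∎

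**Proof of Proposition 3.1.** For a symmetric $A$ and a diagonal $D$, separating the linear and quadratic terms in $X$ gives

$$\operatorname{Var}\big((Y+DX)'A(Y+DX)\big)\le8\lambda\|DAY\|^2+2K^2\|DAD\|^2\omega_K . \tag{11}$$

Take $A=T+F$ and $D=\operatorname{diag}(Y)$, so that $Y+DX=U$. By (2),

$$\operatorname{Var}(\widehat V_{\rm CC})\le\max_kY_k^4\,\big(\|T+F\|/K\big)^2(8s_K+2\omega_K).$$

Now apply Lemmas B.2 and B.3. ∎

**Lemma B.4.** *Suppose Assumption 1(i) holds, $s_K\to0$, $\omega_K\to0$, and $K^{-1}\sum_kY_k^4=O(1)$. If $A$ is symmetric with $\|A\|=O(\lambda)$, then $E|U'AU-E[U'AU]|=o(\lambda K)$.*

*Proof.* Fix $L\ge1$. Let $D=\operatorname{diag}(Y_k1\{|Y_k|\le L\})$ and $U_L=Y+DX$. For every assignment, $\|U\|+\|U_L\|\le\kappa\sqrt K$ and $\|U-U_L\|\le\kappa\sqrt K/L$. Hence $|U'AU-U_L'AU_L|\le\kappa\lambda K/L$. By (11),

$$\operatorname{Var}(U_L'AU_L)\le\kappa L^4\lambda^2K^2(s_K+\omega_K).$$

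Let $K\to\infty$ and then $L\to\infty$. ∎

**Proof of Proposition 3.2.** Condition (ii) implies $\Delta_K(2)\to0$. In both cases, therefore, $\omega_K\to0$ by Lemma B.2. In case (i), this is the only use of the hypothesis on $\Delta_K$.

Let $M=\lambda K+Y'TY$, so that $M\le K^2(s_K+E[\widehat V_{\rm CC}])$. Lemmas B.3 and B.4 handle the term $U'FU$ in (2). It remains to show that $E|U'TU-E[U'TU]|=o(M)$.

*Step 1: truncation.* Fix $L\ge1$. Let $n^*=L\lambda$ in case (i) and $n^*=\bar n$ in case (ii), so that $n^*=o(K)$. Let $\mathcal G$ be the set of items that have $|Y_k|\le L$ and belong to a component of size at most $n^*$. Define

$$D=\operatorname{diag}(Y_k1\{k\in\mathcal G\}),\qquad U_L=Y+DX,\qquad\gamma=K^{-1}\sum_{k\notin\mathcal G}Y_k^2 .$$

The moment bound, the condition on component sizes and the Cauchy–Schwarz inequality give $\lim_L\limsup_K\gamma=0$. By (1),

$$E[(U-U_L)'T(U-U_L)]\le2\lambda K\gamma,\qquad E[U'TU]\le Y'TY+2\lambda\|Y\|^2\le\kappa M .$$

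The Cauchy–Schwarz inequality for the form $T$ then gives

$$E|U'TU-U_L'TU_L|\le\kappa(\sqrt\gamma+\gamma)M .$$

It thus suffices to treat $U_L'TU_L=Y'TY+2Y'TDX+X'DTDX$ for fixed $L$.

*Step 2: the linear term.* By (1), $\|DTD\|\le2L^2n^*$. Hence

$$\operatorname{Var}(Y'TDX)\le\lambda\|DTY\|^2\le\lambda\|DTD\|\,Y'TY\le2L^2(n^*/K)M^2=o(M^2).$$

*Step 3: the quadratic term.* In case (i),

$$\operatorname{Var}(X'DTDX)\le K^2(2L^3\lambda)^2\omega_K=o(M^2).$$

In case (ii), let $\Sigma=I+\eta DTD/(2\lambda L^2)$. By (7), $\Sigma_{kk}\le3/2$ and $\eta K\le m\le\kappa K$, where $m=\operatorname{tr}(\Sigma V)$. In the notation of Lemma B.1, $\delta\le(\lambda+\eta\bar n)/(\eta K)\to0$. So $y\sim N(0,\Sigma)$ is regular with probability tending to one, and $y'Vy/m\to_p1$.

A central limit theorem along every regular sequence holds uniformly over $\mathcal Y_K$. Therefore $X'y/\sqrt m\to_dN(0,1)$. The characteristic function of this variable at $u$ is $E[\exp(-u^2S/2)]$. By the continuity theorem for Laplace transforms, $S\to_p1$. Since $S\ge0$ and $E[S]=1$, it follows that $E|S-1|\to0$. Now

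$$mS=\|X\|^2+\frac{\eta}{2\lambda L^2}X'DTDX,$$

and the first term is within $o(K)$ of its mean in $L^1$ by (8). Hence $E|X'DTDX-E[X'DTDX]|=o(\lambda K)$, as required.

*Step 4: coverage.* If $\liminf\operatorname{Var}(\hat\tau)/s_K>0$, then $s_K=O(E[\widehat V_{\rm CC}])$, so $\widehat V_{\rm CC}/E[\widehat V_{\rm CC}]\to_p1$. Since $E[\widehat V_{\rm CC}]\ge\operatorname{Var}(\hat\tau)$, the CC interval widened by the factor $(1+\epsilon)^2$ contains the oracle interval widened by $1+\epsilon$ with probability tending to one. ∎

**Proof of Proposition 4.1.** Part 1 is Proposition 3.2(i), since $s_K$ is of order $1/K$ in a standard design.

For part 2, let $b=1-z^2/3\in(0,1)$ and $b'=b\theta/(1-\theta)\le b$. In Example 2, let $\xi=-b$ with probability $\theta$ and $\xi=b'$ otherwise, so that $E[\xi]=0$. For $|w|\le1$, the variable $1+w\xi$ lies in $[z^2/3,\infty)$, where $h$ is concave by (3). Thus $E[h(1+w\xi)]\le\alpha$, and (4) shows that the oracle interval is valid for the design for every $p$.

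As $p$ ranges over $(0,1/2)$, $\beta$ ranges over $(0,\infty)$. Choose $p$ so that $\beta=1/b'$, and take the outcomes used in (5), for which $K\operatorname{Var}(\hat\tau)=4p$. Given $\xi=b'$, we have $\widehat V_{\rm CC}/\operatorname{Var}(\hat\tau)\to_p0$, while $(\hat\tau-\tau)/\operatorname{Var}(\hat\tau)^{1/2}$ has a nondegenerate normal limit. The conditional coverage of any fixed multiple of the CC interval therefore tends to zero. The event $\xi=b'$ has probability $1-\theta$. ∎

**Proof of Proposition 4.2.** Proposition 4.1 shows that (a) implies (b), and (b) clearly implies (c). Assume (c). We will show that $\omega_K\to0$.

Call a sequence of symmetric $N\times N$ matrices *bounded* if it has zero diagonals and uniformly bounded operator norms. For such a sequence $B$, define

$$\ell(B)=\frac1N\sum_{i\ne j}B_{ij}(Z_iZ_j-\rho_{ij}).$$

Then $E[\ell(B)]=0$ and $|\ell(B)|\le2\|B\|$. Let $Q=(\rho_{ij}^2)$, and write $\circ$ for the entrywise product. The row sums of $Q$ are at most $\|R\|$ and $|B_{ij}|\le\|B\|$, so $\|B\circ Q\|\le\|R\|\|B\|$. Put $\nu=(z^2-3)/4>0$ and

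$$\Theta_N(B)=E\big[\ell(B)\,\ell(B\circ Q)+\nu\,\ell(B)^2\big].$$

*Step 1: $\limsup_N\Theta_N(B)\le0$ for every bounded $B$.* Let $A=B-B\circ Q$ and $\Sigma=I+tA$. Take $t>0$ small enough that $\frac12I\preceq\Sigma\preceq\frac32I$ and $t\|B\circ Q\|\le1/8$ for all $N$. Let $m=\operatorname{tr}(\Sigma R)\in[N/2,3N/2]$ and $\tilde t=tN/m\in[2t/3,2t]$.

Draw sharp-null outcomes with $\mu\sim N(0,\Sigma)$, independently of $Z$. Given $Z$, the variable $Z'\mu/\sqrt m$ is centered normal with variance $1+\tilde t\,\ell(A)$.

Given $Z$, the right side of (6) is a quadratic form in $\mu$. Its matrix has uniformly bounded norm, because $\beta_{ij}\le\rho_{ij}^2/(4\eta)$. Its conditional variance is therefore $O(N)$. Since $A_{ij}\beta_{ij}=B_{ij}\rho_{ij}^2$, its conditional mean is $m-tN\ell(B\circ Q)+O(1)$. Thus

$$N^2\widehat V_{\rm CC}/m=1-\tilde t\,\ell(B\circ Q)+o_p(1),$$

where the leading expression is at least $1/2$. At critical value $(1+\epsilon)z$, the average non-coverage of the CC interval is consequently $E[h_{(1+\epsilon)z}(\Gamma)]+o(1)$, where

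$$\Gamma=\frac{1+\tilde t\,\ell(A)}{1-\tilde t\,\ell(B\circ Q)}=1+\tilde t\,\ell(B)+\tilde t^2\ell(B)\ell(B\circ Q)+O(t^3)$$

uniformly in $N$ and $Z$.

As in Lemma B.1(a), $N^{-1}\sum_i\mu_i^4\le7$ and $\mu'R\mu\ge N/4$ with probability tending to one. Statement (c) holds along every sequence in this set, and hence uniformly over it. Using (9) and letting $\epsilon\to0$, we obtain $\limsup_NE[h_z(\Gamma)]\le\alpha$. On the other hand, (3) gives $h''(1)=2\nu h'(1)$, so

$$E[h_z(\Gamma)]=\alpha+h'(1)\,\tilde t^2\,\Theta_N(B)+O(t^3).$$

Hence $\limsup_N\Theta_N(B)\le O(t)$, and the claim follows by letting $t\to0$.

*Step 2: $E[\ell(B)^2]\to0$ for every bounded $B$.* For $u\ge0$, let $B_u$ have entries $B_{ij}\exp(-u(\nu+\rho_{ij}^2))$. Since $|\exp(-u\rho_{ij}^2)-1|\le u\rho_{ij}^2$,

$$\|B_u\|\le \exp(-u\nu)\,(1+u\|R\|)\,\|B\| .$$

Also, $\frac d{du}E[\ell(B_u)^2]=-2\Theta_N(B_u)$. Therefore

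$$E[\ell(B)^2]=2\int_0^\infty\Theta_N(B_u)\,du .$$

The norm bound shows that the integrand is dominated by an integrable function that does not depend on $N$. Step 1 and the reverse Fatou lemma give $\limsup_NE[\ell(B)^2]\le0$.

*Step 3: conclusion.* Up to ordering, $X=(Z',-Z')'$, and $Z_i^2=1$. So if $\|A\|\le1$, then $X'AX$ equals a constant plus $N\ell(B)$ for a symmetric zero-diagonal $B$ with $\|B\|\le4$. Step 2 thus gives $\omega_K\to0$.

The proof of Proposition 3.2(i) now applies. Under the sharp null, $Y'TY=0$, so $\widehat V_{\rm CC}/\operatorname{Var}(\hat\tau)\to_p1$. Together with (c), this makes the oracle interval valid under the sharp null. The coverage of the oracle interval depends on the outcomes only through $\mu$, and every $\mu$ arises under the sharp null. Hence (a) holds. ∎

**Proof of Proposition 5.1.** The first claim follows from Lemmas B.2 and B.4. For $\widehat V_{\rm AS}$, take

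$$A_{kk'}=\frac{v_{kk'}}{1+v_{kk'}}+\pi_kd_k1\{k=k'\}\quad\text{if }\pi_{kk'}>0,$$

and $A_{kk'}=v_{kk'}=-1$ otherwise. The latter entries do not affect $U'AU$. By (7), $d_k\le\sum_{k'}v_{kk'}^2\le\lambda/\eta$, so $A-V$ has absolute row sums at most $\lambda/\eta^2+\lambda/\eta$. Hence $\|A\|\le\kappa\lambda$. ∎
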